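\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\MyRe}{Re}
\DeclareMathOperator{\MyIm}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Global firing rate dynamics of linear integrate-and-fire networks with instantaneous coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The long-time behavior of the nonlinear Fokker-Planck equation is studied for a homogeneous network of linear integrate-and-fire neurons reset at their reflecting barrier, with stationary external input and neither delays nor refractoriness. Mean and variance of the current are affine in the firing rate, and the coupling has any sign and strength. Every solution whose rate stays bounded is proved to converge to a fixed point of the gain function. If the variance does depend on the rate, the only alternative is blow-up in finite time, apart from one borderline case. Non-stationary solutions with an infinite and bounded past are monotone, and obey exactly a Wilson-Cowan equation with a positive state-dependent time constant. At each fixed point all modes, except at most a real one, decay at least at the rate $2\pi^2\sigma^2/\theta^2$, where $\sigma^2$ is the variance of the current and $\theta$ the threshold. This bound is sharp.
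\end{abstract}

Firing rate models replace a population of spiking neurons with a few ordinary differential equations \cite{Wilson1972}. The exact reduction of \cite{Montbrio2015} relies on Lorentzian distributions. For integrate-and-fire (IF) neurons driven by Gaussian noise, rate models are usually obtained by truncating a spectral expansion of the population density \cite{Mattia2002,Schaffer2013,Pietras2020}. In \cite{Mattia2016} two modes of the Fokker-Planck (FP) equation are retained and the rate $\nu(t)$ is assumed to be slow, which gives a damped oscillator. For the linear IF neuron with a reflecting barrier (VIF) \cite{Fusi1999}, the decay time of this oscillator was observed to be insensitive to the coupling. Taken literally, this predicts that no coupling can sustain an oscillation, and that the gain function $\Phi$ alone determines the possible long-time regimes. Such a property is not generic: in excitatory networks of leaky IF neurons limit cycles are found numerically even without delays \cite{Vinci2025}.

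Here the prediction is proved for the full FP equation of the VIF network of \cite{Mattia2016}, with stationary external currents and without truncation or slowness hypothesis. At every fixed point, at most one pole lies to the right of $-2\pi^2\sigma^2/\theta^2$, and it is real (Theorem~\ref{th:poles}). Non-stationary solutions with a bounded infinite past obey $\tau(\nu)\,\dot\nu=\Phi-\nu$ with $\tau>0$ (Theorem~\ref{th:WC}). Every solution with bounded rate converges to a stationary state (Theorem~\ref{th:global}).

The closest rigorous results concern the leaky model, reviewed in \cite{Carrillo2025}. There the rate can blow up \cite{Caceres2011}, even under inhibition if the variance grows with $\nu$ \cite{Carrillo2015}. Convergence was first obtained for weak coupling \cite{Carrillo2015} or near a linearly stable state \cite{Caceres2025}. For constant variance it has recently been proved for all inhibitory couplings \cite{Bhattacharya2026,Flux2026}, and for moderate excitation under conditions on the drive and on the initial density \cite{Flux2026}. In these global results the stationary state is unique. The theorems below concern a different neuron and do not contain them, but they cover arbitrarily strong excitation, rate-dependent variance and coexisting stationary states. In the strongly excitatory regime maximum principles are supplemented by a count of sign changes \cite{Angenent1988}. Applying this count to all combinations of two particular solutions is an idea from the theory of rotating waves \cite{AngenentFiedler1988}, and the reset is handled as a cyclic feedback in the spirit of \cite{MalletParet1990}.

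\section*{Notation summary}

The density $p(v,t)$ of the membrane potential $v\in[0,\theta]$ solves
\begin{equation}
\partial_t p=-\partial_v S,\quad S=\mu\,p-\frac{\sigma^2}{2}\,\partial_v p,\quad
p(\theta,t)=0,\quad S(0,t)=S(\theta,t)=\nu(t),
\label{eq:FP}
\end{equation}
with
\begin{displaymath}
\mu=\mu_0+\mu_1\nu,\qquad \sigma^2=\sigma_0^2+\sigma_1^2\,\nu .
\end{displaymath}
The constants $\mu_0,\mu_1\in\mathbb R$, $\sigma_0>0$ and $\sigma_1\ge0$ are arbitrary. In \cite{Mattia2016}, $\mu_1=\epsilon J$ and $\sigma_1^2=\epsilon J^2$. A \emph{solution} is a probability density of class $C^2$ in $v\in[0,\theta]$ and $C^1$ in time, with a continuous rate $\nu\ge0$. It is defined on an open time interval and continued forward as far as possible. It is \emph{ancient} if this interval is $(-\infty,T)$, with $T\le\infty$, and $\nu$ stays bounded as $t\to-\infty$.

The variance is removed by a change of time, as in \cite{Dou2022}. Set
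\begin{displaymath}
x=\frac v\theta,\qquad dt'=\frac{\sigma^2}{2\theta^2}\,dt,\qquad
r=\frac{2\theta^2\nu}{\sigma^2},\qquad b=\frac{2\theta\mu}{\sigma^2}.
\end{displaymath}
Writing again $t$ for $t'$, and $p$ and $S$ for the rescaled density and flux,
\begin{equation}
p_t=p_{xx}-b\,p_x,\qquad p(1,t)=0,\qquad S\equiv b\,p-p_x=r\ \text{ at } x=0,1,
\label{eq:red}
\end{equation}
where
\begin{displaymath}
b=b_0+K r,\qquad b_0=\frac{2\theta\mu_0}{\sigma_0^2},\qquad
K=\frac1\theta\Big(\mu_1-\mu_0\frac{\sigma_1^2}{\sigma_0^2}\Big).
\end{displaymath}
The map $\nu\mapsto r$ is an increasing diffeomorphism onto $[0,r_\infty)$, with $r_\infty=2\theta^2/\sigma_1^2\le\infty$. Equation~\eqref{eq:red} will be studied for all $r\ge0$. Since $\sigma\ge\sigma_0$, an infinite interval of physical time remains infinite. Theorems are stated in physical units, lemmas and proofs in the reduced ones. In terms of $u=\int_x^1p$, Eq.~\eqref{eq:red} reads
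\begin{equation}
u_t=S-r=u_{xx}-b\,u_x-r,\qquad u(0,t)=1,\qquad u(1,t)=u_x(1,t)=0 .
\label{eq:u}
\end{equation}

The solution of $\psi''+b\psi'=s\psi$ with $\psi(0)=0$ and $\psi'(0)=1$ is
\begin{displaymath}
\psi_s(x)=e^{-bx/2}\,\frac{\sinh \zeta x}{\zeta},\qquad \zeta^2=s+\frac{b^2}4 .
\end{displaymath}
As $\psi_0'+b\psi_0=1$, an integration by parts gives $\int_0^1S\psi_0\,dx=1$. Hence at all times
\begin{equation}
\phi(b)-r=\phi(b)\int_0^1(S-r)\,\psi_0\,dx,\qquad
\frac1{\phi(b)}\equiv\int_0^1\psi_0\,dx=\int_0^1(1-y)e^{-by}dy .
\label{eq:gain}
\end{equation}
The gain function is $\Phi(\nu)=\sigma^2\phi(b)/2\theta^2$, so that $\Phi/\nu=\phi/r$. Stationary states correspond to the fixed points $r=\phi(b_0+Kr)$, and there $\Phi'-1$ has the sign of $K\phi'-1$. For $K\le0$ there is exactly one fixed point. For $K>0$,
\begin{displaymath}
\frac r{\phi(b)}-1=r\int_0^\infty\big[(1-y)_+\,e^{-b_0y}-K\big]\,e^{-Kry}\,dy .
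\end{displaymath}
The bracket changes sign at most twice, by log-concavity. A Laplace integral has no more real zeros, counted with multiplicity, than its integrand has sign changes \cite[Part V, No.~80]{Polya}. There are therefore at most two fixed points. If there are two, $r_-<r_+$, then $K\phi'<1$ at $r_-$ and $K\phi'>1$ at $r_+$, and $\phi<r$ exactly between them. Since $\phi(b)\sim b$ as $b\to\infty$, for every $K<1$ the fixed point is unique and has $K\phi'<1$.

\begin{lemma}\label{le:reg}
If $r\le M$ on $(t_0-2\delta,t_0]$, each derivative of $p$ is bounded on $[0,1]\times[t_0-\delta,t_0]$ by a constant depending only on its order, $M$, $\delta$, $b_0$ and $K$. A solution has a unique forward continuation, which exists as long as $r$ is bounded.
\end{lemma}

\begin{proof}
The $L^q$ and Schauder estimates of \cite[Ch.~IV]{LSU} are applied on shrinking time windows. Since $0\le u\le1$, the $L^q$ estimate for Eq.~\eqref{eq:u} with its Dirichlet data bounds $p=-u_x$. The same estimate for $p$ near $x=1$, where $p=0$, bounds a H\"older norm of $p_x$, hence of $r=-p_x(1,\cdot)$. If $r\in C^{l/2}$ with $l$ not an integer, the Schauder estimate near $x=1$ gives $r\in C^{(l+1)/2}$. All derivatives of $r$, and then of $u$, are thus bounded.

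To continue from a smooth state at time $t_0$, take a trial rate $r\ge0$ in a ball of $C^{3/4}$, with the given value at $t_0$. Solve the linear problem with drift $b_0+Kr$, inflow $r$ at $x=0$ and absorption at $x=1$. Its solution and its outflow are non-negative. By the Schauder estimates, the outflow is a Lipschitz function of the trial rate with values in $C^{5/4}$, and its value at $t_0$ is fixed. On a short interval this map is therefore a contraction in $C^{3/4}$. Its fixed point conserves the mass and gives the continuation.
\end{proof}

By Lemma~\ref{le:reg}, for an ancient solution and any times $t_n\le t_0<T$, a subsequence of the translates $p(\cdot,t_n+\cdot)$ converges locally with all derivatives. The limit is again ancient and is called a \emph{limit solution}. In particular, the supremum or infimum over $t\le t_0$ of a continuous function of the state is attained at time $0$ by a limit solution. To that solution the strong maximum principle and Hopf's boundary lemma can be applied.

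\section*{Dynamics of $\nu$ at any coupling strength}

\subsection*{Relaxation toward a fixed point}

Let a star denote a stationary state, and put $g_*=1-Kp_*$. The deviations $d=u-u_*$ and $\rho=r-r_*$ solve
\begin{equation}
d_t-d_{xx}+b_*d_x+\rho\,g_*=F,\qquad d(0)=d(1)=d_x(1)=0,
\label{eq:lin}
\end{equation}
with $F=-K\rho\,d_x$. Regard $F$ as given, replace $\partial_t$ by $s$, and solve for $d$ starting from its two conditions at $x=1$. Multiplication by $\psi_s$, taken at $b=b_*$, shows that the remaining condition $d(0)=0$ is equivalent to
\begin{equation}
\rho\,\Delta(s)=\int_0^1F\,\psi_s\,dx,\qquad \Delta(s)\equiv\int_0^1g_*\,\psi_s\,dx .
\label{eq:solv}
\end{equation}
The zeros of $\Delta$ are thus the exponents of the linearized network, called its \emph{poles}. In physical units they are multiplied by $\sigma^2/2\theta^2$.

Since $g_*''=b_*g_*'$, $g_*(1)=1$ and $g_*'(1)=Kr_*$, Green's formula gives
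\begin{equation}
s\,\Delta(s)=e^{-b_*/2}\Big(\cosh\zeta+\eta\,\frac{\sinh\zeta}\zeta\Big)-g_*(0),
\qquad \eta\equiv\frac{b_*}2-Kr_* .
\label{eq:char}
\end{equation}
For $K=0$ this is the characteristic equation of \cite{Mattia2002}. The right-hand side vanishes at $s=0$, so it equals $e^{-b_*/2}(Q+2\eta\,\partial_zQ)$ at $z=b_*^2/4$, where
\begin{displaymath}
Q(s,z)=\cosh\sqrt{z+s}-\cosh\sqrt z=\frac s2\prod_{n\ge1}\frac{(s+k_n)^2+4k_nz}{k_n^2},
\qquad k_n=4\pi^2n^2 .
\end{displaymath}
The product follows from $\cosh\alpha-\cosh\beta=2\sinh\frac{\alpha+\beta}2\sinh\frac{\alpha-\beta}2$ and Euler's product for $\sinh$. With $q_n(s)=(s+k_n)^2+k_nb_*^2$, one obtains
\begin{equation}
\boxed{\;\Delta(s)=\frac{e^{-b_*/2}}2\,
\Big(1+8\eta\sum_{n\ge1}\frac{k_n}{q_n(s)}\Big)\prod_{n\ge1}\frac{q_n(s)}{k_n^2}\;}
\label{eq:osc}
\end{equation}
The coupling enters through the single number $\eta$, which multiplies a sum of damped oscillators with positive weights.

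\begin{theorem}\label{th:poles}
At any stationary state of Eq.~\eqref{eq:FP}, at most one pole has real part larger than $-2\pi^2\sigma^2/\theta^2$. If present, this pole is real and simple. A positive pole exists if and only if $\Phi'>1$, and $0$ is a pole if and only if $\Phi'=1$. When $\eta=0$ and $\mu\ne0$, the bound is attained by the non-real poles $-2\pi^2\sigma^2/\theta^2\pm2\pi i\mu/\theta$.
\end{theorem}

\begin{proof}
For $\MyRe s>-k_1$ no $q_n$ vanishes, and all the numbers $\MyIm q_n=2\MyIm s\,(\MyRe s+k_n)$ have the sign of $\MyIm s$. The sum in Eq.~\eqref{eq:osc} is then real only for real $s$, where its derivative is negative. This gives the first two claims.

Differentiating the identity $\int(b\,p_*-p_*')\psi_0\,dx=1$ with respect to $b$ gives $\int p_*\psi_0\,dx=\phi'/\phi$ at $b=b_*$. Hence $\Delta(0)=(1-K\phi')/r_*$. As $\Delta(s)>0$ for large real $s$, the third claim follows. For $\eta=0$ the zeros of $q_1$ are poles.
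\end{proof}

The case $\eta=0$ occurs at every drift $b_*$, for $K=b_*/2\phi(b_*)$. Equation~\eqref{eq:osc} can also be compared with the two observations made in \cite{Mattia2016}. i) Keeping only $n=1$ gives $(s+4\pi^2)^2+4\pi^2(b_*^2+8\eta)=0$, an oscillator whose frequency depends on the coupling while its damping does not. ii) For $\eta>0$, $\Delta$ is positive on the real axis and all modes oscillate. This is the case for $\mu_1<0$ and $\mu\ge0$. For $\mu_1>0$ and $\mu=0$ one has $\eta<0$ and the sum diverges at $s=-k_1$, so the slowest pole is real. This dependence on the sign of the coupling is opposite to the one reported there for the two-mode approximation.

To return to the nonlinear equation, let $\lambda$ denote the zero of $\Delta$ in $\MyRe s>-4\pi^2$, if there is one, and set $E=|\rho|+\|d\|_{H^2}$.

\begin{lemma}\label{le:lin}
Let $\kappa>0$ be such that $\Delta$ has no zeros with $-\kappa\le\MyRe s\le0$. Let $(d,\rho)$ solve Eq.~\eqref{eq:lin} for $t\le t_1$, with any forcing $F$, and be bounded with all derivatives. If $\lambda$ exists and is positive, assume that $\int\psi_\lambda\,d(\cdot,t_1)\,dx=0$. Then, with $C$ independent of $t_1$ and of the solution,
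\begin{displaymath}
\int_{-\infty}^{t_1}e^{2\kappa t}E^2\,dt\le C\int_{-\infty}^{t_1}e^{2\kappa t}\|F\|_{H^1}^2\,dt .
\end{displaymath}
\end{lemma}

\begin{proof}
Let $R(s)$ be the map $F\mapsto(d,\rho)$ obtained by replacing $\partial_t$ with $s$. By Eq.~\eqref{eq:solv} it is analytic away from the poles. For large $|s|$ with $\MyRe s\ge-\kappa$ one has $\MyRe\zeta\ge|\zeta|/2$. Then Eq.~\eqref{eq:char} gives $\int|\psi_s|\,dx\le Ce^{\MyRe\zeta}/|\zeta|^2\le C'|\Delta(s)|$, so that $|\rho|\le C'\|F\|_\infty$. The resolvent estimate for the Dirichlet problem gives $\|d\|_{H^2}\le C\|F-\rho g_*\|_{L^2}$. Thus
\begin{equation}
|\rho|+\|d\|_{H^2}\le C\|F\|_{H^1}
\label{eq:res}
\end{equation}
on $\MyRe s\ge-\kappa$, outside any fixed neighborhood of a positive pole.

Suppose that there is no positive pole. Extend $(d,\rho)$ beyond $t_1$ by reflection and a cut-off, and extend $F$ by Eq.~\eqref{eq:lin}. Then $e^{\kappa t}(d,\rho)$ is obtained from $e^{\kappa t}F$ by the Fourier multiplier $R(-\kappa+i\omega)$. This multiplier is bounded on $L^2$ by Plancherel's theorem and causal by the Paley-Wiener theorem, which proves the estimate.

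Suppose now that $\lambda>0$, and let $(d_1,1)$ be its mode. Equation~\eqref{eq:solv} with $F=(s-\lambda)d_1$ gives $\int\psi_\lambda d_1\,dx=\Delta'(\lambda)\neq0$. Put $\ell(f)=\int\psi_\lambda f\,dx/\Delta'(\lambda)$ and $a=\ell(d)$. Then $\dot a=\lambda a+\ell(F)$ and $a(t_1)=0$, so the estimate for $a$ follows by integrating backward and using Young's inequality. The remainder $(d,\rho)-a\,(d_1,1)$ has the forcing $F-\ell(F)d_1\in\ker\ell$. On $\ker\ell$ the map $R(s)$ is analytic at $\lambda$, by Eq.~\eqref{eq:solv}, and the previous argument applies.
\end{proof}

\begin{lemma}\label{le:stab}
At a fixed point with $K\phi'<1$, let $\kappa_*=-\lambda$ if $\lambda$ exists and $\kappa_*=4\pi^2$ otherwise. For $0<\kappa<\kappa_*$ and small $\varepsilon$, a solution of Eq.~\eqref{eq:red} with $E\le\varepsilon$ on $[0,2]$ exists for all $t\ge0$ and satisfies $E(t)\le C\sqrt\varepsilon\,e^{-\kappa t}$.
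\end{lemma}

\begin{proof}
Take $\kappa'\in(\kappa,\kappa_*)$ and a smooth $\chi(t)$ rising from $0$ to $1$ inside $(0,1)$. The pair $\chi\,(d,\rho)$ has the forcing $\dot\chi\,d-K\rho\,\chi\,d_x$. As long as $|\rho|$ is below a small fixed $\delta$, the second term can be absorbed in Lemma~\ref{le:lin}, which gives $\|E\|_{L^2(t-1,t)}\le C\varepsilon e^{-\kappa't}$ for $t\ge2$. Interpolation with the derivative bounds of Lemma~\ref{le:reg} gives $E(t)\le C_\alpha(\varepsilon e^{-\kappa't})^\alpha$ for every $\alpha\in(0,1)$. Take $\alpha\ge\max\{1/2,\kappa/\kappa'\}$. For small $\varepsilon$ the condition $|\rho|<\delta$ then never fails.
\end{proof}

\subsection*{The sign of the feedback through the barrier}

The global analysis rests on the two functions
\begin{displaymath}
g=1-Kp,\qquad h=b_0\,p-p_x .
\end{displaymath}
Along any solution of Eq.~\eqref{eq:red}, both solve the same linear problem
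\begin{equation}
\boxed{\;f_t=f_{xx}-b\,f_x,\qquad f_x(1,t)=Kr\,f(1,t),\qquad f(0,t)=\gamma(t)\,f(1,t)\;}
\label{eq:cyc}
\end{equation}
with $\gamma(t)=g(0,t)$. Indeed $g(1)=1$, $g_x(1)=Kr$ and $h(1)=r$. From $p_t(1)=0$ one has $p_{xx}(1)=-br$, so $h_x(1)=Kr^2$. From $S(0)=r$ one has $h(0)=\gamma r$. For each real $c$, Eq.~\eqref{eq:cyc} is therefore solved by
\begin{displaymath}
f_c=h-c\,g=(b_0+Kc)\,p-p_x-c,\qquad f_c(1,t)=r(t)-c .
\end{displaymath}
At a time when $r=c$, one has $f_c=S-r$. In particular $f_c(\cdot,t)\equiv0$ exactly when $p(\cdot,t)$ is the stationary state with rate $c$.

The gain $\gamma$ may have either sign. The next lemma shows that it is negative whenever a non-trivial ancient dynamics is present.

\begin{lemma}\label{le:sign}
A non-stationary ancient solution has $\sup_{t\le t_0}\gamma(t)<0$ for every $t_0<T$.
\end{lemma}

\begin{proof}
If $K<1$, no limit solution can be stationary for $t\le0$. Otherwise the solution would be arbitrarily close to the unique stationary state on arbitrarily early intervals of length $2$, and it would be stationary by Lemma~\ref{le:stab}. Three cases are distinguished.

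\emph{i) $K\le0$ or $b_0\ge0$.} This case is shown to be impossible. First, $\inf_{t\le t_0}g>0$. This is clear for $K\le0$. For $K>0$ one has $b\ge0$, and $S(0)=r$ gives $g_x(0)=b\,g(0)-b_0$. A non-positive infimum would be attained by a limit solution. As $g(1)=1$, the strong maximum principle places it at $x=0$. There $g_x\le0$, against Hopf's lemma.

It follows that $1-K=\int g\,dx>0$, and that $w=h/g$ is bounded for $t\le t_0$. It solves
\begin{equation}
w_t=w_{xx}+(2g_x/g-b)\,w_x,\qquad w_x(1,t)=0,\qquad w(0,t)=w(1,t)=r .
\label{eq:w}
\end{equation}
Its supremum is attained by a limit solution, either in the interior or at $x=1$. In both cases $w$ is constant for $t\le0$. That limit solution is then stationary, which was excluded.

In the two remaining cases $K>0$ and $b_0<0$. Set
\begin{displaymath}
A=\int_x^1g=1-x-Ku,\qquad Z_c=\int_x^1f_c=p+b_0u-cA .
\end{displaymath}
These are the VIF analogues of the flux integrals introduced in \cite{Flux2026}. By Eqs.~\eqref{eq:red} and \eqref{eq:u},
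\begin{displaymath}
(\partial_t-\partial_x^2+b\,\partial_x)A=|b_0|,\qquad
(\partial_t-\partial_x^2+b\,\partial_x)Z_c=|b_0|\,(r-c).
\end{displaymath}
Because of the positive source, no limit solution attains the infimum of $A$ in the interior. Since $A(0)=1-K$ and $A(1)=0$, every ancient solution has $A>\min\{0,1-K\}$ on $(0,1)$.

\emph{ii) $K\ge1$ and $b_0<0$.} The minimum of $A$ is at $x=0$, and Hopf's lemma gives $\gamma=-A_x(0)<0$. The same holds for all limit solutions, so the supremum is negative.

\emph{iii) $0<K<1$ and $b_0<0$.} Now $A>0$ on $[0,1)$ and $A_x(1)=-1$. Hence $Y=Z_0/A$ is continuous on $[0,1]$, with $Y(1)=r$, also for all limit solutions. At the barrier $Y(0)=(p(0)+b_0)/(1-K)$, that is
\begin{equation}
\gamma=K(1-K)\,\big(c_0-Y(0,t)\big),\qquad c_0\equiv\frac{1/K+b_0}{1-K}.
\label{eq:gammaY}
\end{equation}
It is enough to show that $m=\inf_{t\le t_0}Y$ exceeds $c_0$. Suppose that $m\le c_0$, and let a limit solution attain $m$ at $(x_0,0)$. For $t\le0$ it has $Z_m\ge0$ and $r\ge m$, so $Z_m$ is a non-negative supersolution vanishing at $(x_0,0)$. If $x_0=1$, then $\partial_xZ_m(1)=m-r=0$. If $x_0=0$, then $\gamma\ge0$ by Eq.~\eqref{eq:gammaY}, and $\partial_xZ_m(0)=-\gamma\,(r-m)\le0$. By Hopf's lemma at the ends, or by the strong maximum principle if $0<x_0<1$, $Z_m\equiv0$ for $t\le0$. The limit solution is then stationary, which was excluded.
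\end{proof}

For $\gamma<0$ Eq.~\eqref{eq:cyc} does not preserve positivity, but it preserves a weaker property. Let $\mathcal C$ be the class of continuous functions on $[0,1]$ with at most one sign change, that is, with no three points of strictly alternating signs. This class is closed under uniform limits. A function is called \emph{transversal} if it has exactly one zero in $[0,1]$, and this zero is interior and simple. Transversal functions belong to $\mathcal C$ and form an open set in $C^1$.

\begin{lemma}\label{le:sturm}
Let $f$ be a smooth solution of Eq.~\eqref{eq:cyc} with $\gamma<0$ and $f(\cdot,t)\not\equiv0$ at all times. If $f(\cdot,t)\in\mathcal C$ on an interval $(t_0,t_1)$, then at every $t>t_0$ one of the following holds:
\begin{itemize}
\item[a)] $f(\cdot,t)$ is transversal;
\item[b)] $f(1,t)=0$, $f(\cdot,t)$ has no zero in $(0,1)$, and $f$ is transversal just after $t$.
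\end{itemize}
\end{lemma}

\begin{proof}
Both alternatives keep $f$ in $\mathcal C$ for a short further time, and $\mathcal C$ is closed. It is then enough to prove them at a time $t_*>t_0$ such that $f\in\mathcal C$ on $(t_0,t_*]$.

In the variable $X=x-\int_{t_*}^t b$, $f$ solves the heat equation, so $f(\cdot,t_*)$ is analytic in $(0,1)$. Let $x_0$ be an interior zero, of order $m$. By Taylor's formula, $\varepsilon^{-m}f$ evaluated at $X=x_0+\varepsilon\xi$ and $t=t_*-\varepsilon^2$ tends to a non-zero multiple of the Hermite polynomial $H_m(\xi/2)$. This polynomial changes sign $m$ times, hence $m=1$. If $f(1,t_*)\ne0$, the two end values have opposite signs and a) follows.

Let $f(1,t_*)=0$, so that $f_x(1,t_*)=f(0,t_*)=0$. By Hopf's lemma,
\begin{equation}
f \text{ takes both signs on every rectangle } [x_1,1]\times[t',t_*],\quad x_1<1,\ t'<t_* .
\label{eq:hopf}
\end{equation}
If $f(\cdot,t_*)$ had opposite signs at $x_0<x_1$, the same would hold at nearby times. Membership in $\mathcal C$ would then forbid a sign change on $[x_1,1]$, against \eqref{eq:hopf}. So $f(\cdot,t_*)$ has no interior zero, say it is positive. These conclusions hold as well at any earlier zero of $f(1,\cdot)$ in $(t_0,t_*)$.

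Choose $\delta<t_*-t_0$ with $f(\frac12,t)>0$ for $|t-t_*|\le\delta$. Then $f(1,t)\le0$ on $[t_*-\delta,t_*]$. Otherwise $f(1,\cdot)$ would be positive on an interval $[t',t'')$ and vanish at $t''\le t_*$. Membership in $\mathcal C$ would give $f\ge0$ on $[\frac12,1]\times[t',t'']$, against \eqref{eq:hopf} at time $t''$.

As $\gamma<0$, it follows that $f(0,t)\ge0$ on $[t_*-\delta,t_*]$. On the same interval $f\ge0$ on $[0,\frac12]$: by membership in $\mathcal C$ when $f(0,t)>0$, and by the absence of interior zeros when $f(0,t)=0$. Hopf's lemma gives $f_x(0,t_*)>0$. Just after $t_*$, $f$ therefore has a positive slope on some $[0,x_1]$ and is positive on $[x_1,\frac12]$. It is positive on $[\frac12,1]$ by the maximum principle with a Robin condition. Then $f(0,t)=\gamma f(1,t)<0$, and $f$ is transversal.
\end{proof}

\subsection*{An exact Wilson-Cowan equation}

\begin{theorem}\label{th:WC}
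A non-stationary ancient solution of Eq.~\eqref{eq:FP} has $\dot\nu\ne0$ at all times, and
\begin{equation}
\boxed{\;\tau(\nu)\,\dot\nu=\Phi(\nu)-\nu\;}
\label{eq:WC}
\end{equation}
for a smooth positive function $\tau$ on the range of $\nu$. As $t\to-\infty$ it tends to a stationary state with $\Phi'\ge1$.

If $\Phi$ has two fixed points $\nu_-<\nu_+$, there are exactly two such solutions up to time translations. One decreases from $\nu_+$ to $\nu_-$, and the other increases from $\nu_+$ to infinity. A single smooth positive $\tau$ on $(\nu_-,\infty)$ serves for both.
\end{theorem}

\begin{proof}
Let $T'$ be the first time at which the solution is in a stationary state, with $T'=T$ if there is none. By forward uniqueness $T'>-\infty$. Fix $t_0<T'$. By Lemma~\ref{le:sign}, $\gamma<0$ for the solution and for its limit solutions.

\emph{Step 1: $g$ is transversal.} Suppose that $g(x,t)>0>g(y,t)$ for some $x<y$ and $t\le t_0$. The supremum of $\Pi=-g(x,t)\,g(y,t)$ over all such triples is attained by a limit solution at some $(x_0,y_0,0)$. Since $g(0)<0<g(1)$, one has $0<x_0<y_0<1$. Near this point
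\begin{displaymath}
\Pi_t=\Pi_{xx}+\Pi_{yy}-b\,(\Pi_x+\Pi_y).
\end{displaymath}
By the strong maximum principle $g(\cdot,0)$ is constant near $x_0$, hence everywhere by analyticity, which is absurd. Thus $g\in\mathcal C$ for $t\le t_0$. By Lemma~\ref{le:sturm} and $g(1)=1$, $g$ is transversal, also for all limit solutions. By compactness, $f_c=-c\,(g-h/c)$ is transversal for all $t\le t_0$ when $|c|$ is large.

\emph{Step 2: every $f_c$ belongs to $\mathcal C$.} The set
\begin{displaymath}
B=\{c:\ f_c(\cdot,t)\notin\mathcal C\ \text{ for some } t\le t_0\}
\end{displaymath}
is open, and bounded by Step 1. Suppose that it is not empty. Then $c_-=\inf B$ and $c_+=\sup B$ are distinct and lie outside $B$. By Lemma~\ref{le:sturm}, for $c\in B$ the function $f_c$ is non-transversal at all sufficiently early times.

Take a limit solution along some $t_n\to-\infty$, and denote it by a bar. Then $\bar f_{c_+}\in\mathcal C$ at all times. Suppose that $\bar f_{c_+}$ is non-zero at some time. By forward uniqueness it is non-zero at all earlier times, and by Lemma~\ref{le:sturm} it is transversal at some time $\bar t$. Hence $f_c(\cdot,t_n+\bar t)$ is transversal for all large $n$ and all $c$ in a fixed neighborhood of $c_+$. This neighborhood meets $B$, a contradiction. So $\bar f_{c_+}\equiv0$, and likewise $\bar f_{c_-}\equiv0$. At $x=1$ this gives $c_-=\bar r=c_+$, which is false. Therefore $B$ is empty.

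\emph{Step 3: the sign of $\dot r$.} As $t_0$ is arbitrary, Lemma~\ref{le:sturm} applies to every $f_c$ on $(-\infty,T')$. Near $x=1$, where $g>0$, the ratio $w=h/g$ solves the differential equation in \eqref{eq:w}, with $w_x(1)=0$ and $w(1)=r$. There $w_x\ne0$ for $x<1$, since otherwise some $f_c$ would have a double interior zero. Hopf's lemma applied to the equation for $w_x$ gives
\begin{displaymath}
\dot r=w_t(1,t)=w_{xx}(1,t)\ne0 .
\end{displaymath}
At a given time take $c=r(t)$. By alternative b), $f_c=S-r$ has a strict sign on $(0,1)$. At $x=1$ one has $f_c=\partial_xf_c=0$ and $\partial_x^2f_c=\partial_tf_c=\dot r$, so this sign is that of $\dot r$. By Eq.~\eqref{eq:gain}, $\phi(b)-r$ has the sign of $\dot r$ too.

The monotone rate has a limit as $t\to-\infty$. The corresponding limit solutions have a constant rate, so by what was just proved they are stationary. The solution thus tends backward to a stationary state, which has $K\phi'\ge1$ by Lemma~\ref{le:stab}.

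\emph{Step 4: $T'=T$.} Otherwise $r$ joins two fixed points, and by Step 3 it decreases from $r_+$ to $r_-$. Let the star refer to $r_-$. As $u_t=S-r<0$, both $d$ and $\rho$ are positive before $T'$, and $d_t=d_{xx}-b\,d_x-\rho\,g_*$. Since $g_*(0)=\gamma(T')<0$, the function $\chi=x^2e^{-Nx}$ has $\int\chi g_*\,dx<0$ for large $N$. Moreover $\chi''+b\chi'\ge-C\chi$. Hence
\begin{displaymath}
\frac d{dt}\int_0^1\chi\,d\,dx=\int_0^1(\chi''+b\chi')\,d\,dx-\rho\int_0^1\chi g_*\,dx\ge-C\int_0^1\chi\,d\,dx ,
\end{displaymath}
and $d$ cannot vanish in finite time. So $\nu$ can be used as a coordinate along the whole solution, and $\tau=(\Phi-\nu)/\dot\nu$ is smooth and positive.

\emph{Step 5: the case of two fixed points.} Let the star now refer to $r_+$, where $\lambda>0$. A solution is sought in the form
\begin{displaymath}
(d,\rho)=\sum_{n\ge1}(d_n,\rho_n)\,z^n,\qquad z=\pm e^{\lambda t},
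\end{displaymath}
where $(d_1,\rho_1)=(d_1,1)$ is the unstable mode and
\begin{displaymath}
(d_n,\rho_n)=-K\,R(n\lambda)\sum_{0<j<n}\rho_j\,d_{n-j}'\qquad(n\ge2).
\end{displaymath}
By \eqref{eq:res}, the norms $E_n=|\rho_n|+\|d_n\|_{H^2}$ satisfy $E_n\le C\sum_jE_jE_{n-j}$. Comparison with the Catalan numbers shows that they grow at most geometrically. The series converges for small $|z|$, and the equation makes the sum smooth. The density $p_*-d_x$ is non-negative for small $|z|$, because $p_*>0$ on $[0,1)$ and $p_*'(1)<0$. This gives two ancient solutions, one increasing and one decreasing.

By Step 3 they remain monotone. A bounded monotone rate exists for all times and tends to a fixed point, since limits of forward translates have a constant rate. So the decreasing solution tends to $\nu_-$, and on the increasing one $\nu\to\infty$. The series also shows that $\dot\nu$ is an analytic function of $\nu$ across $\nu_+$, with a simple zero. The same is true of $\Phi-\nu$, so $\tau$ is smooth and positive at $\nu_+$.

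It remains to show that there are no other solutions. By Step 3, all of them tend backward to $r_+$. The difference $(d,\rho)=(u-\tilde u,r-\tilde r)$ of two solutions satisfies Eq.~\eqref{eq:lin} with
\begin{displaymath}
F=-(b-b_*)\,d_x-\rho\,(\tilde g-g_*) .
\end{displaymath}
If both are close to the stationary state for $t\le t_1$, then $\|F\|_{H^1}$ is at most a small multiple of $E$. By Lemma~\ref{le:lin} with a small $\kappa$, they coincide if they have the same value of $a=\ell(u-u_*)$ at $t_1$. Taking the stationary state as one of the two shows that a non-stationary solution has $a\ne0$ at all early times, while $a\to0$. Two solutions on which $a$ has the same sign can be translated so that they share a small value of $a$ at an early time. They then coincide, so there are at most two.
\end{proof}

Equation~\eqref{eq:WC} has the form of the adiabatic first-order equation of \cite{Mattia2016}, but it holds however fast $\nu$ changes. Its time constant is not given in closed form; near $\nu_+$ it is determined by the series of Step 5. The solutions whose rate is bounded on the whole time axis are now completely known. They are the stationary states and, when there are two of them, the single orbit from $\nu_+$ to $\nu_-$.

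\subsection*{The case of arbitrary initial densities}

\begin{theorem}\label{th:global}
Consider any solution of Eq.~\eqref{eq:FP}, for any $\mu_0$, $\mu_1$, $\sigma_0>0$ and $\sigma_1\ge0$.
\begin{itemize}
\item[i)] If $\nu$ stays bounded forward in time, the solution exists for all later times, $\nu(t)$ tends to a fixed point $\nu_*$ of $\Phi$, and $p$ tends with all derivatives to the corresponding stationary density.
\item[ii)] If moreover $\Phi'(\nu_*)<1$, then $\nu-\nu_*=\mathcal O(e^{-\kappa t})$ for every $\kappa$ smaller than $2\pi^2\sigma^2/\theta^2$, evaluated at $\nu_*$, and than the decay rate of the real pole of Theorem~\ref{th:poles}, if present.
\item[iii)] If $\sigma_1>0$ and $\lim_{\nu\to\infty}\Phi(\nu)/\nu\ne1$, either i) applies or $\nu$ becomes unbounded in finite time.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r$ be bounded forward in time. By Lemma~\ref{le:reg} the solution of Eq.~\eqref{eq:red} exists for all later times, and its translates by $t_n\to+\infty$ have convergent subsequences. Each limit has a rate bounded on the whole axis. The proof of Theorem~\ref{th:WC} applies to Eq.~\eqref{eq:red} without the restriction $r<r_\infty$. It shows that each limit is a stationary state or the orbit from $r_+$ to $r_-$.

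Suppose that one of the limits is a stationary state with $K\phi'<1$, or the orbit which tends to it. Then the solution is arbitrarily close to that state on some interval of length $2$, and converges to it by Lemma~\ref{le:stab}. Otherwise all limits are stationary states with $K\phi'\ge1$. There is at most one such state, and again the solution converges.

If $\nu$ is bounded, $r$ stays away from $r_\infty$, and the ratio of reduced to physical time tends to $\sigma^2/2\theta^2$ at $\nu_*$. This gives i), and Lemma~\ref{le:stab} gives ii).

For iii), by i) it is enough to consider a solution defined for all positive physical times. Since $\sigma_1>0$, $r<r_\infty<\infty$, so $r$ tends to a fixed point $r_*\le r_\infty$. Equality would mean $\phi(b_0+Kr_\infty)=r_\infty$, that is $\Phi(\nu)/\nu\to1$. Hence $r_*<r_\infty$ and $\nu$ is bounded.
\end{proof}

In particular, Eq.~\eqref{eq:FP} has no periodic, quasi-periodic or chaotic regime with a bounded rate, and under the hypotheses of iii) every solution blows up when $\Phi$ has no fixed point. Convergence also occurs far from equilibrium. For $K\le0$ the maximum principle for Eq.~\eqref{eq:w} keeps $r$ below the initial maximum of $w$. So every solution converges if that maximum is less than $r_\infty$, which is always the case for inhibitory networks with $\sigma_1=0$.

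Some questions are left open. For excitatory networks with $\sigma_1=0$, and in the borderline case of iii), a rate that is unbounded without finite-time blow-up is not excluded. Continuations beyond a blow-up are not considered. Equation~\eqref{eq:cyc} uses a drift independent of $v$, reset at the barrier, stationary external currents and the absence of delays and refractoriness, and nothing is claimed without these hypotheses.

\end{document}
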